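# On the Global Convergence of Adversarial Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial representation learning is usually trained by simultaneous gradient descent with gradient reversal, an algorithm for which only local guarantees are known. For a least-squares predictor and adversary, Sadeghi, Yu and Boddeti computed the globally optimal linear or kernel encoder from an eigendecomposition. In this paper, we prove that suitably initialized simultaneous gradient descent reaches the global optimum of this game, and that it does so at an exponential rate for over-parameterized deep encoders. The adversary may be arbitrarily slow compared with the encoder. It must, however, learn at least as fast as the *predictor*, and this threshold is sharp. For kernel encoders we prove more: (a) if the target is scalar or the features are whitened, every encoder learning rate works, and with weight decay so does almost every initialization, and (b) one pass of stochastic gradient descent solves the population problem at a dimension-free rate. The proofs treat the predictor and the adversary as a single player in a space with an indefinite inner product.

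## 1. Introduction

Adversarial representation learning (ARL) is a standard way to control what a learned representation reveals. It is used in domain adaptation [2], censoring [3], invariant feature learning [4] and fair classification [5].

Three players are involved: (i) an encoder that maps the data to an embedding, (ii) a predictor that estimates a target from the embedding, and (iii) an adversary that estimates a sensitive attribute from it. We call the last two the *heads*. All three take gradient steps together, and the sign of the adversary's gradient is reversed before it reaches the encoder.

Sadeghi, Yu and Boddeti [1] set out to separate the limitations of the models in ARL from those of this optimizer. They solved the problem in closed form for linear heads and a linear or kernel encoder. Three questions remained:

**–** Can simultaneous gradient descent find the global optimum? It failed to do so in the experiments of [1], and later analysis is local [8].

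**–** Can the global optimum be reached with a deep encoder? The spectral solution does not train a network, and its successor for deep encoders obtains local optima [6].

**–** How should the learning rates be related? General minimax theory asks for an adversary much faster than the encoder, and even then promises only stationary points [9].

**Contributions:** We answer these questions for the least-squares heads of [1]. Normalize the predictor's learning rate to $1$, and let $\rho$ and $\eta$ be the rates of the adversary and the encoder. Theorems 3–7 concern continuous time, and Theorem 8 concerns discrete stochastic updates.

| Theorem | Encoder and target | Rates | Conclusion |
|---|---|---|---|
| 3 | whitened linear, any target | $\rho=1$, any $\eta$ | closed-form path to the optimum |
| 4 | any kernel, scalar target | $\rho=1$, any $\eta$ | convergence to the optimum |
| 5 | either of these, with weight decay | $\rho=1$, any $\eta$ | regularized optimum from almost every initialization |
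| 6 | any kernel or over-parameterized network, any target | $\rho\ge1$, large $\eta$ | exponential convergence to the optimum |
| 7 | whitened linear, scalar target | $\rho<1$, any $\eta$ | an instance that fails at all times |
| 8 | any kernel, any target | $\rho=1$, prescribed $\eta$ | dimension-free sample complexity |

To our knowledge, these are the first global convergence theorems for gradient reversal.

**Notation:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_2$ for the spectral norm. The orthogonal projector onto the column space of $G$ is $P_G$. A tilde marks a centered data matrix, and a dot marks a time derivative.

## 2. Prior Work

**Adversarial Representation Learning:** Gradient reversal is due to Ganin and Lempitsky [2]. Existing global solutions replace it with an eigenvalue problem [1, 7], while [6] solves for the heads exactly at every step. The closest analysis of the algorithm itself is by Acuna et al. [8]. They view it as a three-player game and prove convergence from a neighborhood of a strict local Nash equilibrium.

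**Optimization Theory for Adversarial Learning:** Separating the time scales yields stationary points or local minimax points [9, 10], and some separation is necessary in general [11]. Global results require additional structure. One example is a two-sided Polyak–Łojasiewicz condition [12, 13], which does not suffice for arbitrary rates [14]. Another is convexity–concavity in the outputs of the networks [15, 16]. The ARL loss has neither property globally, since it is unbounded below in the embedding for an open set of heads. Closest in spirit is the work of Lipshutz and Lipshutz [17]. They prove global stability for a two-player formulation of PCA at one particular ratio of rates, by first showing convergence to an invariant manifold. The proof of Theorem 5 has the same two stages.

**Gradient Dynamics in Supervised Learning:** Several of our tools adapt known ones. Lemma 2 is a signed version of the balancedness law [19, 20]. Theorem 3 is an adversarial counterpart of the exact solutions in [18, 19]. The cubic potential behind Theorem 4 is related to the mirror-flow description of a single neuron [21]. Theorem 6 uses a two-term Lyapunov function of the type in [12, 13], together with a path-length argument as in [22, 23]. The normal form in Lemma 1 is the hyperbolic singular value decomposition [25].

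## 3. Adversarial Representation Learning

Let $\tilde Y\in\mathbb R^{p\times n}$ and $\tilde S\in\mathbb R^{q\times n}$ hold the target and sensitive attributes of $n$ samples. An encoder with parameters $\theta$ produces embeddings $\tilde Z(\theta)\in\mathbb R^{r\times n}$. Centering takes the place of bias terms.

### 3.1. Problem Setting

The heads are linear regressors with losses
$$\mathcal L_y=\tfrac1n\|\tilde Y-\Theta_y\tilde Z\|^2,\qquad \mathcal L_s=\tfrac1n\|\tilde S-\Theta_s\tilde Z\|^2 .$$
For a trade-off parameter $\lambda\in(0,1)$, the ARL problem is
$$\min_\theta\Big\{(1-\lambda)\min_{\Theta_y}\mathcal L_y-\lambda\min_{\Theta_s}\mathcal L_s\Big\}.\tag{1}$$
Simultaneous gradient descent with rates $\rho,\eta>0$ is the flow
$$\dot\Theta_y=-\tfrac12\nabla_{\Theta_y}\mathcal L_y,\qquad \dot\Theta_s=-\tfrac\rho2\nabla_{\Theta_s}\mathcal L_s,\qquad \dot\theta=-\tfrac\eta2\nabla_\theta\big[(1-\lambda)\mathcal L_y-\lambda\mathcal L_s\big].\tag{2}$$
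A gradient reversal layer with a common learning rate has $\rho=1$.

Let the columns of $L_x\in\mathbb R^{n\times d}$ be an orthonormal basis of a space that contains the rows of every $\tilde Z(\theta)$. For a kernel encoder we take the range of the centered kernel matrix, and for a deep network we take all centered vectors. Define
$$G=\frac{L_x^T\tilde Z^T}{\sqrt n},\quad C=\begin{bmatrix}C_y\\C_s\end{bmatrix}=\frac1{\sqrt n}\begin{bmatrix}\sqrt{1-\lambda}\,\tilde Y\\ \sqrt\lambda\,\tilde S\end{bmatrix}L_x,\quad W=\begin{bmatrix}W_y\\W_s\end{bmatrix}=\begin{bmatrix}\sqrt{1-\lambda}\,\Theta_y\\ \sqrt\lambda\,\Theta_s\end{bmatrix},$$
and
$$\Sigma=\operatorname{diag}(I_p,-I_q),\qquad B=-C^T\Sigma C,\qquad M=W^T\Sigma W .$$
Up to an additive constant, $(1-\lambda)\mathcal L_y-\lambda\mathcal L_s$ equals
$$L(G,W)=-2\langle G,C^T\Sigma W\rangle+\operatorname{Tr}[GMG^T].$$
Let $D=\operatorname{diag}(I_p,\rho I_q)$, and let $\mathcal J_\theta$ be the Jacobian of $\theta\mapsto G$. Then (2) becomes
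$$\dot W=D(C-WG^T)G,\qquad \dot\theta=\eta\,\mathcal J_\theta^*F,\qquad F:=C^T\Sigma W-GM.\tag{3}$$

Optimal heads satisfy $WG^T=CP_G$. Hence, as shown in [1], the objective in (1) is a constant plus $J_\lambda(G)=\operatorname{Tr}[P_GB]$. Its minimum over all $G$ and all $r$ is the sum of the negative eigenvalues $\beta_i$ of $B$. We measure an encoder by
$$\operatorname{Gap}(G)=J_\lambda(G)-\sum_{\beta_i<0}\beta_i\ \ge 0 .$$
The gap is thus evaluated against optimally retrained heads.

**Standing assumption:** $C$ has rank $p+q$.

A $k$-class label is represented by $k-1$ orthonormal coordinates of its centered one-hot code, so a binary target has $p=1$. For categorical labels and rich features, the assumption says that no non-constant function of the target is also a function of the sensitive attribute. It allows strong correlation, but excludes nested labels.

The first lemma separates what the encoder should keep from what it should discard. All proofs are in the appendix.

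**Lemma 1.** *The matrix $B$ has exactly $p$ negative eigenvalues. There is a matrix $U$ with $U^T\Sigma U=\Sigma$ such that*
$$UC=\begin{bmatrix}C_+\\C_-\end{bmatrix},\qquad C_+C_-^T=0,$$
*where $C_+\in\mathbb R^{p\times d}$ and $C_-\in\mathbb R^{q\times d}$ have full row rank. If $\operatorname{rank}G\le p$, then for every $T\in\mathbb R^{p\times r}$,*
$$\operatorname{Gap}(G)\le c_0\|C_+^T-GT^T\|^2,\qquad c_0=1+\|C_-\|_2^2/\sigma_{\min}(C_+)^2 .$$

Thus $r=p$ is the least dimension of an optimal embedding. From now on, $T$ and $N$ denote the first $p$ and last $q$ rows of $UW$. Each of them mixes the predictor with the adversary.

A *kernel encoder* is $z=\Theta^T\phi(x)$ for a fixed feature map $\phi$. In an orthonormal basis of the span of the centered features, it takes the form $G=\Phi\Theta$ with $\Phi\in\mathbb R^{d\times d}$ invertible. Then $\dot\Theta=\eta\Phi^TF$, and $\Theta_*=\Phi^{-1}C_+^T$ is an optimal encoder. The features are *whitened* if $\Phi=I$.

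**Lemma 2.** *Along (3), the matrix $M_\rho=W_y^TW_y-\rho^{-1}W_s^TW_s$ satisfies $\dot M_\rho=F^TG+G^TF$. For a kernel encoder, $Q=M_\rho-\Theta^T\Theta/\eta$ is constant.*

The loss $L$ is strictly convex in $G$ exactly when $M\succ0$. For $\rho=1$ we have $M_\rho=M$, so a kernel trajectory with $Q(0)\succ0$ never leaves this region. One such starting point is the *standard initialization*
$$G(0)=0,\qquad W_s(0)=0,\qquad W_y(0)=\sigma I_p,\quad\sigma>0,$$
which uses no knowledge of the optimum.

### 3.2. The Linear Case

For whitened features, the evolution of the embedding space can be found exactly.

**Theorem 3.** *Let $\Phi=I$, $\rho=1$ and $\eta>0$, and use the standard initialization. The column space of $G(t)$ equals that of $f_t(B)\,C_y^T$, where*
$$f_t(\beta)=\frac{\sinh(t\,\omega(\beta))}{\omega(\beta)},\qquad \omega(\beta)=\sqrt{\eta^2\sigma^4/4-\eta\beta},$$
*and $f_t(\beta)=t$ when $\omega(\beta)=0$. In particular, $\operatorname{Gap}(G(t))\to0$ exponentially.*

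Gradient reversal therefore runs a power method with momentum on the same matrix $B$ that [1] diagonalizes. Large positive eigenvalues make $\omega$ imaginary and cause oscillations, which the desired components outgrow.

### 3.3. The Kernel Case

For a general $\Phi$ this formula is lost. For a scalar or binary target, convergence still holds for every encoder rate and any number of sensitive attributes.

**Theorem 4.** *Consider any kernel encoder with $p=r=1$, $\rho=1$ and $\eta>0$. If $Q(0)>0$, then $\operatorname{Gap}(G(t))\to0$. For the standard initialization,*
$$\int_0^\infty\operatorname{Gap}(G(t))\,dt\le\frac{2c_0}{3\sigma}\Big(|T(0)|^3+2\|\Theta_*\|^{3/2}\eta^{-3/4}\Big).$$

Weight decay removes the restriction on the initialization and allows any $r\ge p$. With decay $\gamma>0$ and $\rho=1$, the flow is
$$\dot W=(C-WG^T)G-\gamma W,\qquad \dot\Theta=\eta\Phi^TF-\gamma\Theta.\tag{4}$$
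This is descent–ascent on $L+\gamma(\operatorname{Tr}M+\|\Theta\|^2/\eta)$. The optimal heads are the ridge regressors $W=CG(G^TG+\gamma I)^{-1}$, and the encoder's objective becomes
$$J_{\lambda,\gamma}(\Theta)=\operatorname{Tr}\big[G^TBG\,(G^TG+\gamma I)^{-1}\big]+\gamma\|\Theta\|^2/\eta .$$
Let $-\beta_\Phi<0$ be the least eigenvalue of $\Phi^TB\Phi$. We assume $\gamma^2<\eta\beta_\Phi$, since otherwise the zero encoder is optimal.

**Theorem 5.** *Suppose that $p=1$ or $\Phi=I$. Let $r\ge p$, $\eta>0$ and $0<\gamma^2<\eta\beta_\Phi$. For Lebesgue almost every initialization of (4), the distance from $\Theta(t)$ to the set of global minimizers of $J_{\lambda,\gamma}$ tends to zero. Each such minimizer has rank at most $p$ and gap at most $c_0\gamma(p+\|\Theta_*\|^2/\eta)$.*

When $r>p$, the surplus directions vanish only in the limit, so they should be discarded after training.

### 3.4. Non-Linear Extension to Deep Encoders

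We now allow any twice continuously differentiable map $\theta\mapsto G$. Its tangent kernel $\mathcal J_\theta\mathcal J_\theta^*$ may change during training, and we only need a lower bound on it.

**Theorem 6.** *Let $r=p$, $\rho\ge1$ and $M(0)\succ0$. There are constants $c_1,c_2>0$, depending only on $C$, $\rho$, $W(0)$ and an upper bound for $\|G(0)\|$, with the following property. Suppose that for some $\kappa>0$,*
$$\mathcal J_\theta\mathcal J_\theta^*\succeq\kappa I\quad\text{whenever }\ \|\theta-\theta(0)\|\le c_1/\sqrt\kappa.\tag{5}$$
*Then for every $\eta\ge c_1/\kappa$, the flow (2) converges to a globally optimal encoder together with its optimal heads, and*
$$\operatorname{Gap}(G(t))\le c_1e^{-c_2t}\qquad\text{for all }t\ge0.$$

Condition (5) is the usual over-parameterization hypothesis of supervised learning [22, 23]. It covers three cases:

- Every kernel encoder satisfies it, with $\kappa=\sigma_{\min}(\Phi)^2$.
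- Sufficiently wide smooth networks with a non-degenerate limiting tangent kernel satisfy it with high probability [23].
- Any smooth network with $G(0)=0$ and a surjective Jacobian at $\theta(0)$ satisfies it once its output is multiplied by a large constant $\alpha$, as in [24]. This multiplies $\kappa$ by $\alpha^2$ and leaves $c_1$ unchanged, so the theorem applies even with $\eta=\rho=1$.

The mechanism reverses the usual two-time-scale argument. The encoder tracks its best response to the heads. The heads then jointly *ascend* the dual function $\min_GL(G,W)$, although the predictor is descending $L$. The dual function tends to $-\infty$ as the heads approach the non-convex region, which keeps them away from it. Its maximum is the spectral optimum.

## 4. Analytical Bounds on the Learning Rates

Theorem 6 puts no upper bound on $\eta/\rho$. In contrast, its condition $\rho\ge1$ cannot be relaxed.

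**Theorem 7.** *For every $\rho\in(0,1)$ and $\epsilon>0$, there is an instance with $p=q=r=1$, $d=2$ and $\Phi=I$ such that $\min J_\lambda=-1$, while*
$$J_\lambda(G(t))\ge-\epsilon$$
*for every $t\ge0$, every $\eta>0$ and every standard initialization.*

The zero encoder has $J_\lambda=0$, so training achieves at most a fraction $\epsilon$ of the possible improvement. In this instance the target and the sensitive attribute are strongly correlated, and Lemma 2 caps the adversary's weight at a fraction of the predictor's.

Slow adversaries arise naturally. Descent–ascent on the weighted loss $(1-\lambda)\mathcal L_y-\lambda\mathcal L_s$ with one learning rate has $\rho=\lambda/(1-\lambda)$, which is below the threshold for every $\lambda<1/2$. Applying the weights only to the encoder's gradient avoids this.

## 5. Computational Complexity

We now turn to discrete updates on fresh samples. Let $\phi\in\mathbb R^d$ be the feature vector, and let $c=(\sqrt{1-\lambda}\,y,\sqrt\lambda\,s)$. Assume that both have mean zero and norm at most one. Write $\mathbb E[\phi\phi^T]=\Phi^T\Phi\succ0$, and set $C=\mathbb E[c\phi^T]\Phi^{-1}$, again of rank $p+q$. With $G=\Phi\Theta$, the formulas of Section 3.1 describe the population problem.

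Given independent samples $(\phi_k,c_k)$, let $z_k=\Theta_k^T\phi_k$ and $\varepsilon_k=c_k-W_kz_k$. Simultaneous stochastic gradient descent with step size $h$ is
$$W_{k+1}=W_k+h\,\varepsilon_kz_k^T,\qquad \Theta_{k+1}=\Theta_k+h\eta\,\phi_k\varepsilon_k^T\Sigma W_k .\tag{6}$$

**Theorem 8.** *Use the standard initialization. There are positive constants $b,c_3,n_0$, depending only on $p$, $q$, $CC^T$, $\|\Theta_*\|$ and $\sigma$, with the following property. Let $n\ge n_0$, $\delta\in(0,\frac12)$, $\eta=n^{1/4}$ and $h=b/(\eta\sqrt{n\log(1/\delta)})$. With probability at least $1-\delta$,*
$$\frac1n\sum_{k<n}\operatorname{Gap}(G_k)\le c_3\,\eta\sqrt{\frac{\log(1/\delta)}n}.$$
*If $p=1$, the same holds for any fixed $\eta>0$, with constants that also depend on $\eta$.*

An average population gap of $\epsilon$ therefore takes $O(\epsilon^{-4})$ samples, or $O(\epsilon^{-2})$ for a scalar target. Each step costs $O(p(d+p+q))$ operations, compared with $O(d^3)$ for the eigendecomposition in [1]. Neither $d$ nor the least eigenvalue of the covariance enters the number of steps, except through $\|\Theta_*\|$.

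## 6. Concluding Remarks

We showed that gradient reversal reaches the global optimum of ARL with least-squares heads, for linear, kernel and over-parameterized deep encoders. The decisive comparison of learning rates is between the adversary and the predictor.

The results have three main limitations. First, the heads are linear regressors, so we give no guarantee against non-linear adversaries. Second, Theorem 6 concerns the training objective and requires a non-degenerate tangent kernel. Third, for $p\ge2$ and features that are not whitened, we do not know whether every encoder rate works.

## Appendix A. Proofs

We prove the statements in the order in which they appear.

### A.1. Proof of Lemma 1

Since $C$ has full row rank, Sylvester's law of inertia shows that $C^T\Sigma C$ has $p$ positive and $q$ negative eigenvalues. Its range is the row space of $C$. The spectral theorem gives
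$$-B=C_+^TC_+-C_-^TC_-,$$
where $C_\pm$ have full row rank and orthogonal row spaces. The stacked matrix has the same row space as $C$, so it equals $UC$ for an invertible $U$. Then $C^TU^T\Sigma UC=C^T\Sigma C$, which forces $U^T\Sigma U=\Sigma$.

The negative eigenvalues of $B$ sum to $-\|C_+\|^2$. Hence
$$\operatorname{Gap}(G)=\|(I-P_G)C_+^T\|^2+\|C_-P_G\|^2 .$$
The first term is at most $\|C_+^T-GT^T\|^2$. Let $P_+$ project onto the row space of $C_+$. The second term is at most $\|C_-\|_2^2\|(I-P_+)P_G\|^2$, and
$$\|(I-P_+)P_G\|^2\le p-\operatorname{Tr}[P_+P_G]=\|(I-P_G)P_+\|^2\le\frac{\|(I-P_G)C_+^T\|^2}{\sigma_{\min}(C_+)^2}.\qquad\square$$

For later use, put $R=C_+^T-GT^T$. Since $U$ preserves $\Sigma$,
$$M=T^TT-N^TN,\qquad F=C_+^TT-C_-^TN-GM=RT-C_-^TN+GN^TN.\tag{7}$$
If $r=p$ and $M\succ0$, then $T$ is invertible and $A:=NT^{-1}$ satisfies $\|A\|_2<1$. If $\rho=1$, multiplying the first equation of (3) by $U$ gives
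$$\dot T=R^TG,\qquad \dot N=(C_--NG^T)G.\tag{8}$$

### A.2. Proof of Lemma 2

We have $M_\rho=W^T\Sigma D^{-1}W$ and
$$W^T\Sigma D^{-1}\dot W=W^T\Sigma(C-WG^T)G=F^TG.$$
For a kernel encoder, also $\dot\Theta^T\Theta/\eta=F^TG$. Adding transposes proves both claims. $\square$

### A.3. Proof of Theorem 3

Lemma 2 gives $M=\sigma^2I+G^TG/\eta$, so
$$\dot G=\eta C^T\Sigma W-\eta\sigma^2G-G\,G^TG,\qquad \dot W=CG-W\,G^TG.$$
Both non-linear terms are right multiplication by the same matrix. Let $\dot\Psi=-\Psi G^TG$ with $\Psi(0)=I$. Then $\Psi$ is invertible, and $\hat G=G\Psi^{-1}$ and $\hat W=W\Psi^{-1}$ satisfy the same equations without the non-linear terms. Eliminating $\hat W$ gives
$$\ddot{\hat G}+\eta\sigma^2\dot{\hat G}+\eta B\hat G=0,\qquad \hat G(0)=0,\quad\dot{\hat G}(0)=\eta\sigma C_y^T .$$
The solution is $\hat G=\eta\sigma e^{-\omega_0t}f_t(B)C_y^T$, where $\omega_0=\eta\sigma^2/2$. This proves the formula.

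Let $V\in\mathbb R^{d\times p}$ hold orthonormal eigenvectors for the negative eigenvalues of $B$. If $C_yv=0$, then $v^TBv\ge0$. Hence $C_yV$ is invertible.

Put $X_t=f_t(B)C_y^T$ and $\omega_1=\min_{\beta_i<0}\omega(\beta_i)>\omega_0$. As $t\to\infty$, we have $(V^TX_t)^{-1}=O(e^{-\omega_1t})$, while $|f_t(\beta)|\le te^{\omega_0t}$ for $\beta\ge0$. Therefore
$$X_t(V^TX_t)^{-1}=V+O\big(te^{-(\omega_1-\omega_0)t}\big).$$
The columns of $C_+^T$ lie in the span of $V$, so Lemma 1 completes the proof. $\square$

### A.4. Proof of Theorem 4

For vectors $u,v$ and scalars $\tau>0$ and $0\le\mu\le\tau^2$,
$$\tau\|u\|^2-(\tau^2+\mu)\langle u,v\rangle+\tau^3\|v\|^2\ge\tfrac\tau2\|u-\tau v\|^2.\tag{9}$$
Indeed, the left side is at least $\tau\|u-\tau v\|^2$ if $\langle u,v\rangle\ge0$, and at least $\tau(\|u\|^2+\tau^2\|v\|^2)$ otherwise.

By Lemma 2 and (7),
$$T^2=Q+\|\Theta\|^2/\eta+\|N\|^2,\tag{10}$$
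with $Q>0$ constant. Changing the sign of the first row of $U$ if necessary, we have $T\ge\sqrt Q$ at all times. Also $0<M\le T^2$. Define
$$V=T^3/3-\langle\Theta_*,\Theta\rangle/\eta$$
and put $u=C_+^T=\Phi\Theta_*$. Using (7), (8), $C_-u=0$ and then (9),
$$\dot V=T^2\big(\langle u,G\rangle-T\|G\|^2\big)-\big(T\|u\|^2-M\langle u,G\rangle\big)\le-\tfrac T2\|R\|^2.\tag{11}$$

By (10),
$$V\ge T^3/3-\|\Theta_*\|T/\sqrt\eta\ \ge\ -\tfrac23\|\Theta_*\|^{3/2}\eta^{-3/4}.$$
The first inequality bounds $T$, and (10) then bounds the whole trajectory. Integrating (11) gives
$$\int_0^\infty\|R\|^2dt\le\frac2{\sqrt Q}\Big(V(0)+\tfrac23\|\Theta_*\|^{3/2}\eta^{-3/4}\Big).$$
Since $R$ and $\dot R$ are bounded, $R\to0$. Lemma 1 now gives both claims, because the standard initialization has $Q=\sigma^2$ and $V(0)=|T(0)|^3/3$. $\square$

### A.5. Proof of Theorem 5

We use three standard facts. The first two concern smooth flows defined for all positive times.

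**(F1)** Let $\Lambda$ be the limit set of a bounded trajectory. Suppose that a continuous function on $\Lambda$ decreases strictly along every non-constant orbit in $\Lambda$, and takes finitely many values on the equilibria in $\Lambda$. Then $\Lambda$ consists of equilibria, and the function is constant on $\Lambda$ [26, Section 5 and Proposition 6.4].

**(F2)** Call an equilibrium *unstable* if its linearization has an eigenvalue with positive real part. The initial points whose trajectories converge to an unstable equilibrium form a Lebesgue null set. This is [27] applied to the time-one map.

**(F3)** Let $\psi$ be real analytic and $\xi(t)$ a bounded $C^1$ curve. Suppose that $\frac d{dt}\psi(\xi)<0$ and $\frac d{dt}\psi(\xi)\le-k\|\nabla\psi(\xi)\|\|\dot\xi\|$ for some $k>0$. Then $\xi(t)$ converges [28].

**Boundedness.** We have
$$\tfrac12\tfrac d{dt}\|W\|^2=\langle C,WG^T\rangle-\|WG^T\|^2-\gamma\|W\|^2\le\tfrac14\|C\|^2-\gamma\|W\|^2,$$
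so $W$ is bounded. The computation in Lemma 2 now gives $\dot Q=-2\gamma Q$. Hence $\Theta^T\Theta=\eta(M-Q)$ is bounded. All limit sets and equilibria lie in
$$\mathcal B=\{Q=0\}=\{W_y^TW_y=W_s^TW_s+\Theta^T\Theta/\eta\}.$$

**The minimizers.** The function $J_{\lambda,\gamma}$ is smooth and coercive. A minimizer, together with its ridge heads, is an equilibrium. It therefore lies in $\mathcal B$ and has rank at most $p$. Define
$$f(\Theta,T)=\|C_+^T-GT^T\|^2+\gamma\|T\|^2+\gamma\|\Theta\|^2/\eta .$$
Since $B=C_-^TC_--C_+^TC_+$,
$$J_{\lambda,\gamma}(\Theta)+\|C_+\|^2\ge\min_Tf(\Theta,T),\quad\text{with equality if }C_-G=0.\tag{12}$$
At a minimizer, the left side is at most $f(\Theta_*,I)=\gamma(p+\|\Theta_*\|^2/\eta)$, where we pad with zero columns if $r>p$. Lemma 1 gives the bound on the gap.

Along an eigenvector of $\Phi^TB\Phi$ for $-\beta_\Phi$, the quadratic coefficient of $J_{\lambda,\gamma}$ at zero is $\gamma/\eta-\beta_\Phi/\gamma<0$. So the minimizers are non-zero. The linearization of (4) at the origin has the eigenvalue $\sqrt{\eta\beta_\Phi}-\gamma>0$, so the origin is unstable.

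**The case $p=1$.** Here $W_y$ is a row vector. Each non-zero point of $\mathcal B$ can therefore be written uniquely as $(\Theta,W)=(\vartheta a^T,wa^T)$ with
$$\|a\|=1,\qquad w_1>0,\qquad w^T\Sigma w=\|\vartheta\|^2/\eta.$$
The flow keeps $a$ fixed, and $(\vartheta,w)$ follows (4) with $r=1$.

Let $(\vartheta_\circ,w_\circ)$ represent a global minimizer, and let $\mathcal O$ be the set of its copies as $a$ varies. Put $m=w_\circ^T\Sigma w_\circ>0$, $u=\Phi\vartheta_\circ$, $v=\Phi\vartheta$, and
$$\tau=\frac{w_\circ^T\Sigma w}m,\qquad x=\frac{\langle\vartheta_\circ,\vartheta\rangle}{\eta m},\qquad\mu=\frac{w^T\Sigma w}m .$$
We have $\tau>0$, because $w_\circ$ lies inside the cone $\{w_1>0,\ w^T\Sigma w\ge0\}$ and $w$ lies in that cone. Moreover,
$$x^2\le\mu\le\tau^2.\tag{13}$$
The first inequality is Cauchy–Schwarz. The second holds because $\Sigma$ is negative definite on the $\Sigma$-orthogonal complement of $w_\circ$, which contains $w-\tau w_\circ$.

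The equilibrium equations are
$$Cu=(\|u\|^2+\gamma)w_\circ,\qquad\Phi^TC^T\Sigma w_\circ=m\Phi^Tu+\gamma\vartheta_\circ/\eta.$$
Substituting them into (4) gives
$$\dot x=(\|u\|^2+\gamma)\tau-\mu\langle u,v\rangle-\gamma x,\qquad\dot\tau=\langle u,v\rangle+\gamma x-(\|v\|^2+\gamma)\tau .$$
By (9), the function $V=\tau^3/3-x$ satisfies
$$\dot V\le-\tfrac\tau2\|u-\tau v\|^2-\gamma(\tau-x)(1+\tau^2)\le0.$$
If $\dot V=0$, then $x=\tau$, and equality in (13) gives $(\vartheta,w)=\tau(\vartheta_\circ,w_\circ)$. Then $u=\tau v=\tau^2u$, so $\tau=1$.

Thus $V$ decreases strictly on $\mathcal B\setminus(\{0\}\cup\mathcal O)$. It equals $-2/3$ on $\mathcal O$ and extends continuously by $0$ at the origin. By (F1), every limit set is either $\{0\}$ or a subset of $\mathcal O$. By (F2), the first alternative has measure zero.

**The case $\Phi=I$.** Write $\Theta=\Theta_1+\Theta_2$, where the columns of $\Theta_1$ lie in the row space of $C_-$ and those of $\Theta_2$ are orthogonal to it. Let $\mathcal E=\|\Theta_1\|^2/\eta+\|N\|^2$. Use (7) and (8) with the decay terms added. The terms containing $C_-$ cancel, and $M\succeq Q$, so
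$$\tfrac12\dot{\mathcal E}=-\operatorname{Tr}[\Theta_1M\Theta_1^T]-\|\Theta N^T\|^2-\gamma\mathcal E\le(\eta\|Q\|_2-\gamma)\mathcal E .$$
Since $\|Q\|_2$ is integrable, $\mathcal E=O(s)$, where $s=e^{-2\gamma t}$.

In the coordinates $\xi=(\Theta_2/\sqrt\eta,T)$, the remaining equations read $\dot\xi=-\frac12\nabla f(\xi)+O(s)$. For large $K$, the polynomial $\psi(\xi,s)=f(\xi)+Ks^2$ satisfies $\dot\psi\le-k(\|\nabla f\|^2+s^2)$ for some $k>0$. By (F3), the trajectory converges. Its limit has $\Theta_1=0$ and $N=0$, and satisfies
$$R^T\Theta=\gamma T,\qquad RT=\gamma\Theta/\eta.\tag{14}$$

Suppose first that $\sqrt\eta\|R\|_2\le\gamma$. For any $(\hat\Theta,\hat T)$, convexity of the squared norm gives
$$\begin{aligned}f(\hat\Theta,\hat T)&\ge\|R\|^2-2\langle R,\hat\Theta\hat T^T-\Theta T^T\rangle+\gamma\|\hat T\|^2+\gamma\|\hat\Theta\|^2/\eta\\&\ge\|R\|^2+2\langle R,\Theta T^T\rangle=f(\Theta,T),\end{aligned}$$
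where the last step uses (14). By (12), the limit is a global minimizer.

Suppose instead that $\sqrt\eta\|R\|_2>\gamma$. Let $v,u$ be top left and right singular vectors of $R$. By (14), $R^TRT=(\gamma^2/\eta)T$, so $u^TT=0$ and $\operatorname{rank}T<p\le r$. Choose a unit vector $a$ with $Ta=0$. Then also $\Theta a=0$.

The perturbation $\epsilon(\sqrt\eta\,va^T,ua^T)$ of $(\Theta,T)$ changes $f$ by
$$2\epsilon^2(\gamma-\sqrt\eta\|R\|_2)+O(\epsilon^4).$$
Since $C_-v=0$, it stays in the invariant subspace $\{\Theta_1=0,\ N=0\}$, on which (4) is the gradient flow of $f/2$ in the coordinates $\xi$. The limit is therefore unstable, and (F2) applies. $\square$

### A.6. Proof of Theorem 6

Below, $k$ and $K$ denote positive constants with the dependence stated in the theorem. They may change from line to line. We write $a\asymp b$ when $kb\le a\le Kb$.

**Step 1: The dual function.** For $M\succ0$, the minimizer of $L(\cdot,W)$ is $G_W=C^T\Sigma WM^{-1}$. Put
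$$\Delta=G-G_W,\qquad e=\operatorname{Tr}[\Delta M\Delta^T],\qquad g=\operatorname{Tr}[G_WMG_W^T]-\|C_+\|^2 .$$
Then $F=-\Delta M$ and $L=e-g-\|C_+\|^2$.

Recall that $A=NT^{-1}$, and let $H=(I-A^TA)^{-1}=TM^{-1}T^T$. We have $C^T\Sigma W=(C_+^T-C_-^TA)T$ and $C_+C_-^T=0$. Therefore
$$G_WT^T=(C_+^T-C_-^TA)H,\qquad g=\operatorname{Tr}[(H-I)C_+C_+^T]+\operatorname{Tr}[HA^TC_-C_-^TA].\tag{15}$$
In particular, $g\ge\sigma_{\min}(C_+)^2\operatorname{Tr}[H-I]\ge0$.

**Step 2: A compact region.** Let $V_0$ be an upper bound for $g+e$ at time zero. Define
$$\Omega=\big\{(G,W):\ M\succ0,\quad g+e\le V_0+1,\quad\tfrac12M_\rho(0)\preceq M_\rho\preceq2M_\rho(0)\big\}.$$
On $\Omega$, Step 1 bounds $H$, so $\|A\|_2\le1-k$. Using $\rho\ge1$, we get
$$M\preceq M_\rho\preceq W^TW\preceq K\,T^TT\preceq K'M .$$
Since $M_\rho(0)\succeq M(0)\succ0$, the matrices $M^{\pm1}$, $T^{\pm1}$, $W$, $G_W$ and $G$ are bounded on $\Omega$. Hence $\Omega$ is compact, and on it
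$$e\asymp\|\Delta\|^2\asymp\|F\|^2,\qquad g\asymp\|A\|^2 .$$

**Step 3: The heads decrease $g$.** Let $w=(C-WG_W^T)G_W$. Since $G_W$ minimizes $L$,
$$\nabla g=-\nabla_WL(G_W,W)=2\Sigma w.$$
Also, $W^T\Sigma w=(W^T\Sigma C-MG_W^T)G_W=0$. If $w_+,w_-$ are the two blocks of $Uw$, this says that $w_+=A^Tw_-$. Because $\rho\ge1$,
$$\operatorname{Tr}[w^T\Sigma Dw]\le\operatorname{Tr}[w^T\Sigma w]=\|A^Tw_-\|^2-\|w_-\|^2\le-k\|w\|^2.\tag{16}$$
Next, $N=AT$ and (15) give
$$(I-AA^T)w_-=w_--Aw_+=(C_--AC_+)G_W=-(C_-C_-^TA+AC_+C_+^T)HT^{-T}.$$
The linear map $A\mapsto C_-C_-^TA+AC_+C_+^T$ is positive definite. So on $\Omega$ we have $\|w\|^2\asymp\|A\|^2\asymp g$.

**Step 4: Exponential decay.** Consider the maximal time interval on which $(G,W)\in\Omega$ and $\theta$ lies in the ball of (5). There,
$$\|\dot W-Dw\|\le K\sqrt e,\qquad\|\dot\theta\|\ge\eta\sqrt\kappa\,\|F\|\ge k\eta\sqrt{\kappa e}.\tag{17}$$
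By Step 3,
$$\dot g=2\operatorname{Tr}[w^T\Sigma\dot W]\le-kg+K\sqrt{ge}.$$
Since $\dot e=\dot L+\dot g$,
$$\dot e=-\tfrac2\eta\|\dot\theta\|^2+\big\langle\nabla_WL(G,W)-\nabla_WL(G_W,W),\dot W\big\rangle\le-\tfrac2\eta\|\dot\theta\|^2+K\sqrt e\,(\sqrt g+\sqrt e).\tag{18}$$
Adding these and using (17),
$$\dot g+\dot e\le-kg+K\sqrt{ge}-(k\eta\kappa-K)e .$$
If $\eta\kappa\ge c_1$ with $c_1$ large, the right side is at most $-c_2(g+e)$. Hence
$$g+e\le V_0\exp(-c_2t).\tag{19}$$

**Step 5: The trajectory stays in the region.** Divide (18) by $2\sqrt{e+\epsilon}$, integrate, use (19), and let $\epsilon\downarrow0$. This gives
$$\int_{\{e>0\}}\frac{\|\dot\theta\|^2}{\eta\sqrt e}\,dt\le K .$$
We have $\dot\theta=0$ wherever $e=0$. Applying the second bound in (17) once, and then twice, yields
$$\int\|\dot\theta\|\,dt\le\frac K{\sqrt\kappa},\qquad\int\sqrt e\,dt\le\frac K{\eta\kappa}.$$
By Lemma 2, $\|M_\rho(t)-M_\rho(0)\|\le K/(\eta\kappa)$. For large $c_1$, these bounds and (19) keep the trajectory away from the boundaries of $\Omega$ and of the ball. The interval is therefore $[0,\infty)$.

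Both $\dot\theta$ and $\dot W$ are integrable, so the parameters converge. In the limit $(C-WG^T)G=0$, which are the normal equations of the two heads. Finally, (15) gives
$$R=C_+^T(I-H)+C_-^TAH-\Delta T^T,$$
so $\|R\|^2\le K(g+e)$. Lemma 1 and (19) give the stated rate, and show that the limit has zero gap. $\square$

### A.7. Proof of Theorem 7

For $u>0$, choose real-valued labels so that
$$C=\begin{bmatrix}\cosh u&\sinh u\\\sinh u&\cosh u\end{bmatrix}.$$
Then $B=\operatorname{diag}(-1,1)$ and $\min J_\lambda=-1$.

Lemma 2 gives $W_y^2-W_s^2/\rho\ge\sigma^2$. So $W$ stays in the convex cone $\{|W_s|\le\sqrt\rho\,W_y\}$. Since $\dot G=\eta(C^T\Sigma W-MG)$ with $M$ scalar,
$$G(t)=\eta\,C^T\Sigma\int_0^t\exp\Big(-\eta\int_{t'}^tM\Big)W(t')\,dt' .$$
For $t>0$, the integral is a non-zero vector in the same cone. It is thus proportional to $(\cosh v,\sinh v)$ for some $|v|\le\operatorname{artanh}\sqrt\rho$. Hence $G(t)$ is proportional to $(\cosh(u-v),\sinh(u-v))$, and
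$$J_\lambda(G(t))=-\frac1{\cosh(2u-2v)} .$$
For large $u$ this is at least $-\epsilon$, uniformly in $t$, $\eta$ and $\sigma$. At $t=0$ we have $J_\lambda=0$. $\square$

### A.8. Proof of Theorem 8

The conditional mean of the step (6) is $h$ times the vector field (3) with $\rho=1$. Dots denote derivatives along this field. Constants $K$ have the dependence stated in the theorem, and do not depend on $b$.

**The potential.** Let $\eta\ge1$, and use the coordinates $(\vartheta,W)$ with $\vartheta=\Theta/\sqrt\eta$. Then $Q=M-\vartheta^T\vartheta$. Define
$$V=\tfrac12\big\|\vartheta-\eta^{-1/2}\Theta_*T^{-T}\big\|^2+\tfrac12\|N\|^2 .$$
Its initial value is at most a constant $V_0$ that is independent of $\eta$. Let
$$\Omega=\{\|Q-\sigma^2I\|\le\sigma^2/2,\quad V\le V_0+1\}.$$
On $\Omega$ we have $M\succ0$ and $T^TT=Q+\vartheta^T\vartheta+N^TN$. This bounds $T^{-1}$. The bound on $V$ then controls $\vartheta$ and $N$, and hence $T$. So $V$ and $Q$ have first and second derivatives bounded by $K$ within a fixed distance of $\Omega$.

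**The drift.** We have $\dot Q=0$ and $\Phi(\Theta-\Theta_*T^{-T})=-RT^{-T}$. By (7) and (8), the motion of $\vartheta$ and $N$ contributes to $\dot V$ the amount
$$-\langle RT^{-T},F\rangle+\langle N,\dot N\rangle=-\|R\|^2-\langle RA^T,GN^T\rangle-\|GN^T\|^2\le-\tfrac34\|R\|^2 .$$
Here the terms containing $C_-$ cancel because $C_-RT^{-T}=-C_-G$, and the inequality uses $\|A\|_2\le1$.

The motion of $T$ contributes at most $K\eta^{-1/2}\|\dot T\|$. Since $\dot T=R^T(C_+^T-R)T^{-T}$, this is at most $K\eta^{-1/2}(\|R\|+\|R\|^2)$. For $\eta=n^{1/4}$ and $n\ge n_0$, we conclude that on $\Omega$,
$$\dot V\le-\tfrac12\|R\|^2+K/\eta.\tag{20}$$

**The noise.** On $\Omega$ we have $\|z_k\|,\|\varepsilon_k\|\le K\sqrt\eta$. So one step moves $(\vartheta,W)$ by at most $Ks$, where
$$s=h\eta=b/\sqrt{n\log(1/\delta)}.$$
Let $\nu$ be the first index outside $\Omega$. For small $b$ and $k\le\min(\nu,n)$, Taylor's theorem and (20) give
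$$V_k\le V_0-\frac h2\sum_{i<k}\|R_i\|^2+\frac{Knh}\eta+Kns^2+\mathcal M_k,\qquad\|Q_k-\sigma^2I\|\le Kns^2+\|\mathcal M_k'\| .$$
Here $\mathcal M$ and the $p^2$ entries of $\mathcal M'$ are martingales stopped at $\nu$, with increments bounded by $Ks$.

By the maximal Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ all of them stay below $Kb$ in absolute value up to time $n$. Also $ns^2\le Kb^2$, and $nh/\eta=ns/\eta^2\le Kb$.

For small $b$, the displayed bounds then place the iterate with index $\min(\nu,n)$ in $\Omega$. Thus $\nu>n$. Since $V\ge0$, we obtain
$$\frac1n\sum_{k<n}\|R_k\|^2\le\frac K{nh}=\frac Kb\,\eta\sqrt{\frac{\log(1/\delta)}n}.$$
Lemma 1 proves the first claim.

**Scalar targets.** For $p=1$ and fixed $\eta$, use the potential of Section A.4, and add the condition $T>0$ to the definition of $\Omega$. By (10), this region is bounded and has $T\ge\sigma/\sqrt2$. Hence, for small $b$, no step from it changes the sign of $T$. The potential is bounded below on $\Omega$, and (11) replaces (20) with no $K/\eta$ term. The rest of the argument is unchanged. $\square$
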